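# When Can Jackknife Pseudo-Values of U-Statistics Be Passed to an Arbitrary Mean Test?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tukey suggested treating jackknife pseudo-values as an independent sample. On this basis, Zhang and Jin proposed converting tests about a $q$-dimensional U-statistic parameter into tests about a mean. We ask when the conversion works for every mean test. Put $k_*=n/\sqrt{\min(q,n)}$. For a bounded kernel with $\log q\le n^{1/4}$, any $k=o(k_*)$ of the $n$ pseudo-values, after the addition of Gaussian noise of fixed variance, are close in total variation to a mixture of i.i.d. samples with the correct mean. The order $k_*$ is sharp. For the Kendall's tau matrix of $d$ independent continuous variables and $k/k_*\to\infty$, with or without noise, a test whose rejection probability vanishes under all i.i.d. laws rejects the pseudo-values with probability tending to one. In that model, $k\ge2$ noisy pseudo-values are asymptotically independent exactly when $kd=o(n)$. For fixed $q$, under moment conditions and a regularity condition that added noise guarantees, all $n$ pseudo-values are contiguous to an i.i.d. sample. In this setting we find the limiting total variation distance, and a necessary and sufficient condition for every valid mean test to remain valid.

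**Keywords:** high-dimensional; U-statistic; jackknife; Tukey's conjecture; finite de Finetti theorem

**MSC:** 62F03; 62G09; 60G09

## 1. Introduction

Covariances and rank correlations among many variables, as in a gene co-expression network, are estimated by vectors of U-statistics. Since tests for a high-dimensional mean are so well developed, a general reduction to that problem would be valuable. Zhang and Jin [1] proposed one. Following Tukey [2], they treat the jackknife pseudo-values as independent and identically distributed (i.i.d.), and they suggest that existing mean tests can then be used. They carry this out for a maximum-type statistic. It is natural to ask whether the reduction works for every mean test and, if it does not, how many pseudo-values can safely be handed over.

Earlier work falls into three groups. The first justifies particular procedures. A fixed number of pseudo-values are asymptotically independent in the sense of weak convergence; see [3,4]. Jackknife empirical likelihood [5] and bootstrap approximations for maxima [6,7] and Hilbert norms [8] of U-statistics are each validated by a separate argument. These results do not describe the joint law of a growing number of pseudo-values.

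The second group shows that nonlinear averages are affected by the dependence. A term involving the second-order influence function appears in the limiting variance of trimmed pseudo-values [9], of the jackknife variance estimator [10], and of regressions on pseudo-observations [11,12]. An analogous term appears for the degrees of dense random graphs [13]. Our Lemma A1 is of this known type. Such central limit theorems concern individual statistics and give no upper bound that holds for all tests.

The third group treats general exchangeable vectors. By Diaconis and Freedman [14], any $k=o(\sqrt n)$ out of $n$ are close to a mixture of i.i.d. samples. Han and Niles-Weed [15] extend this to $k=o(n)$ for noisy observations. Their constant depends on a channel capacity which, for Gaussian noise on a cube, is exponential in the dimension. Neither theorem prescribes the mean of the mixture components, which a mean test requires.

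We show that for noisy pseudo-values of bounded kernels, with $\log q\le n^{1/4}$, the admissible range is $k=o(n/\sqrt{\min(q,n)})$. All mixture components have the correct mean, and the coordinates may be arbitrarily dependent. Kendall's tau, the running example of [1], shows that this range cannot be enlarged. For that example, with independent variables, we also find the exact range of asymptotic independence. Finally, in fixed dimension and under a regularity condition, we settle the question for all $n$ pseudo-values.

Section 2 formulates the problem and Section 3 states the theorems. Section 4 works out examples, including a split-sample test whose limiting size is far above its nominal level. Section 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Methodology

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on a standard Borel space. Let $h$ be a symmetric, square-integrable kernel of order $m\ge2$ with values in $\mathbb R^q$. Assume $n\ge2m$ and set $\theta=\mathbb Eh(X_1,\dots,X_m)$. The U-statistic and its pseudo-values are

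$$U_n=\binom nm^{-1}\sum_{|S|=m}h(X_S),\qquad V_i=nU_n-(n-1)U_n^{-i},\tag{1}$$

where $S\subseteq[n]=\{1,\dots,n\}$ and $U_n^{-i}$ is computed without $X_i$. The average of the $V_i$ is $U_n$.

Write the Hoeffding decomposition as $h(x_1,\dots,x_m)=\theta+\sum_{\emptyset\ne S\subseteq[m]}h_{|S|}(x_S)$. Each $h_r$ is *degenerate*, meaning that it integrates to zero in each argument. Put

$$\xi(x)=\theta+mh_1(x),\qquad w(x,y)=m(m-1)h_2(x,y).\tag{2}$$

The variables $\xi_i=\xi(X_i)$ form the i.i.d. sample that the pseudo-values imitate. We denote their common law by $Q$.

Let $\mathcal C$ be the class of $C^2$ functions on $\mathbb R^q$ with bounded first and second derivatives. For $f\in\mathcal C$, define

$$Kf(y)=\mathbb E[\nabla f(\xi_1)\cdot w(X_1,y)],\qquad \mathcal D(f)=\operatorname{Var}\{f(\xi_1)+Kf(X_1)\}-\operatorname{Var}f(\xi_1).\tag{3}$$

The quadratic form $\mathcal D(f)$ is the limiting excess variance of $n^{-1/2}\sum_if(V_i)$ over its i.i.d. counterpart.

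A test is a measurable map $\phi:(\mathbb R^q)^k\to[0,1]$. Let $\mathcal P_M(\theta)$ be the set of laws on $\mathbb R^q$ with mean $\theta$ whose coordinates have variance at least $1/M$ and fourth central moment at most $M$. The size of $\phi$, as a test of the hypothesis that the mean is $\theta$, is $\sup_{\nu\in\mathcal P_M(\theta)}\int\phi\,d\nu^k$.

The reduction does not require independence. It is enough that the pseudo-values be close to a *$\mathcal P_M(\theta)$-mixture*, that is, a law $\int\nu^k\,\Pi(d\nu)$ with $\Pi$ concentrated on $\mathcal P_M(\theta)$. We measure closeness by the total variation distance $\mathrm{TV}$, which is half the $L^1$ distance, and write $\mathcal L(\cdot)$ for the law of a random element.

Total variation is sensitive to discreteness. For Kendall's tau, for example, $V_i$ takes finitely many values while $Q$ can be continuous. We therefore also consider

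$$W_i=V_i+\sigma Z_i,\qquad 0\le\sigma\le1,\tag{4}$$

where the $Z_i$ are i.i.d. $N(0,I_q)$ and independent of the data.

**Remark 1.** The $W_i$ are themselves pseudo-values, namely those of the kernel $h+\sigma(z_1+\dots+z_m)/m$ for the data $(X_i,Z_i)$. Their quadratic form is $f\mapsto\mathcal D(f_\sigma)$, where $f_\sigma(v)=\mathbb Ef(v+\sigma Z_1)$.

**Remark 2.** For two independent samples the total variation errors add. The upper bounds below therefore also cover the two-sample problem.

## 3. Theoretical Analysis

We use three settings. The first two allow the dimension to grow.

**Assumption 1.** *Every coordinate of $h$ is bounded by one in absolute value, and $\log q\le n^{1/4}$.*

**Assumption 2.** *The observations lie in $\mathbb R^d$, $d\ge2$, and have independent continuous coordinates. The kernel has $q=\binom d2$ coordinates*
$$h_{ab}(x_1,\dots,x_m)=h^\circ\big((x_{1a},x_{1b}),\dots,(x_{ma},x_{mb})\big),\qquad a<b,$$
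*where $|h^\circ|\le1$ and $h^\circ$ depends only on the two coordinatewise orderings of its arguments.*

**Assumption 3.** *The kernel and $P$ are fixed, $h$ has finite moments of all orders, and the following hold.*

*(a) The sample space can be parametrized as $x=(\xi,\eta)$, with first component $\xi(x)$, so that given $\eta$ the variable $\xi$ has a positive density $p(\cdot\mid\eta)$ on $\mathbb R^q$.*

*(b) The functions $\log p$ and $h_2,\dots,h_m$ are $C^3$ in their $\xi$-arguments. For each such partial derivative of order one to three, the supremum of its absolute value over the unit ball around the observed $\xi$-arguments has finite moments of all orders.*

*(c) Let $a(x,y)$ be the Jacobian matrix of $w(x,y)$ in the $\xi$-component of $y$. The integral operator $\mathcal A$ on $L^2(P;\mathbb R^q)$ with kernel $a$ does not have the eigenvalue $-1$.*

Assumption 1 restricts neither the dependence between coordinates nor the degeneracy of the kernel. Assumption 2 is the usual null model for rank tests of independence [16]. We speak of the *Kendall model* when, in addition, $h_{ab}(x,y)=\operatorname{sgn}(x_a-y_a)\operatorname{sgn}(x_b-y_b)$; then $\theta=0$.

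Assumption 3 holds for the noisy pseudo-values of **every** fixed kernel with finite moments of all orders, whenever $\sigma>0$. Indeed, take $\eta=X$ in Remark 1. Then $p$ is Gaussian, $h_2,\dots,h_m$ depend only on $\eta$, and $\mathcal A=0$. Section 4.3 gives an example without noise.

The critical number of pseudo-values is

$$k_*=\frac n{\sqrt{\min(q,n)}}.\tag{5}$$

**Theorem 1.** *Suppose Assumption 1 holds and $0<\sigma\le1$. There is a constant $C$, depending only on $m$, such that the following holds with $M=\max(C,\sigma^{-2})$. For every $k\le n$, the law of $(W_1,\dots,W_k)$ is within total variation distance $Ck/(\sigma k_*)$ of a $\mathcal P_M(\theta)$-mixture. In particular, every test satisfies*

$$\mathbb E\phi(W_1,\dots,W_k)\le\sup_{\nu\in\mathcal P_M(\theta)}\int\phi\,d\nu^k+\frac{Ck}{\sigma k_*}.\tag{6}$$

The proof is in Appendix A.2. Applied to $1-\phi$, the bound also transfers guarantees on power. The next theorem shows that no larger order is possible.

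**Theorem 2.** *Consider the Kendall model with fixed $\sigma\in[0,1]$. Let $k\le n$ and $d$ depend on $n$, with $k/k_*\to\infty$. Then there are tests $\phi_n$ such that*

$$\sup_\nu\int\phi_n\,d\nu^k\to0\qquad\text{and}\qquad\mathbb E\phi_n(W_1,\dots,W_k)\to1,$$

*where the supremum is over all laws on $\mathbb R^q$. For $k=n$, this holds whenever $d\to\infty$.*

The proof is in Appendix A.3. If $\phi_n'$ is any mean test, then $\max(\phi_n,\phi_n')$ has asymptotically the same size and power on all i.i.d. samples. On the pseudo-values, it rejects the true hypothesis with probability tending to one.

Independence itself has a different threshold. Write

$$I_{n,k}=\mathrm{TV}\big(\mathcal L(W_1,\dots,W_k),\mathcal L(W_1)^k\big),\qquad x=\frac{kd}n.$$

**Theorem 3.** *Under Assumption 2, with $0<\sigma\le1$ and $k\le n$,*

$$I_{n,k}\le Cx/\sigma^2,\tag{7}$$

*where $C$ depends only on $m$. In the Kendall model, for $2\le k\le n$ and $n\ge n_0(\sigma)$,*

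$$I_{n,k}\ge\{1+C_\sigma(x^{-1}+x^{-2})\}^{-1}.\tag{8}$$

*Thus, in the Kendall model with fixed $\sigma>0$ and $k\ge2$, we have $I_{n,k}\to0$ if and only if $kd/n\to0$, and $I_{n,k}\to1$ if $kd/n\to\infty$.*

The proof is in Appendix A.4. A direct coupling of $V_i$ with $\xi_i$ would give only the range $kd^2=o(n)$. The two thresholds separate when $d\gg\sqrt n$. In the Kendall model with $\log q\le n^{1/4}$ and $n/d\ll k\ll\sqrt n$, any $k\ge2$ noisy pseudo-values are asymptotically singular to the product of their marginals, yet every valid mean test remains valid.

We now keep all $n$ pseudo-values and fix $q$. Under Assumption 3, choose an orthonormal basis $e_1,e_2,\ldots\in\mathcal C$ of the centered functions in $L^2(Q)$, with $e_1,\dots,e_q$ affine and the others bounded. This is possible because a dense subspace meets a closed subspace of finite codimension densely. Let $\Gamma$ be the covariance matrix of the sequence $(e_j(\xi_1)+Ke_j(X_1))_{j\ge1}$.

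**Theorem 4.** *Under Assumption 3, the laws $\mathcal L(V_1,\dots,V_n)$ and $Q^n$ are mutually contiguous, and*

$$\mathrm{TV}\big(\mathcal L(V_1,\dots,V_n),Q^n\big)\to\mathrm{TV}\big(N(0,\Gamma),N(0,I)\big),\tag{9}$$

*where the Gaussian laws are on $\mathbb R^{\mathbb N}$. The limit is less than one. It is zero if and only if $\mathcal D\equiv0$.*

**Theorem 5.** *Suppose Assumption 3 holds. Fix $\alpha\in(0,1)$ and $M$ with $Q\in\mathcal P_{M/2}(\theta)$. The following are equivalent.*

*(i) $\mathcal D(f)\ge0$ for every $f\in\mathcal C$.*

*(ii) The total variation distance from $\mathcal L(V_1,\dots,V_n)$ to the set of $\mathcal P_M(\theta)$-mixtures tends to zero.*

*(iii) Every sequence of tests with $\limsup_n\sup_{\nu\in\mathcal P_M(\theta)}\int\phi_n\,d\nu^n\le\alpha$ satisfies $\limsup_n\mathbb E\phi_n(V_1,\dots,V_n)\le\alpha$.*

The proofs are in Appendices A.5 and A.6. By contiguity, any statement that holds with probability tending to one for an i.i.d. sample from $Q$ also holds for the pseudo-values. Transferring a fixed level demands much more. Since $\mathcal D$ vanishes on affine functions, condition (i) forces $\operatorname{Cov}(\xi_1,Kf(X_1))=0$ for every $f$.

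## 4. Examples

### 4.1. Kendall's Tau

Consider one coordinate of the Kendall model. Transform the two variables to independent uniforms $u,v$ on $[-1,1]$, and put $g=uv$. Then $\xi=2g$ and $w(x,y)=2\{h(x,y)-g(x)-g(y)\}$. Since $|V_i|\le3$, polynomials may be treated as members of $\mathcal C$.

Let $f(t)=(t/2)^3$, so that $f(\xi)=g^3$. For $U$ uniform on $[-1,1]$ we have $\mathbb E[U^2\operatorname{sgn}(U-u)]=-u^3/3$. Hence

$$Kf=(g^3-g)/3.\tag{10}$$

The moments $\mathbb Eg^2=1/9$, $\mathbb Eg^4=1/25$ and $\mathbb Eg^6=1/49$ give

$$\mathcal D(f)=\frac19\Big(\frac{16}{49}-\frac8{25}+\frac19\Big)-\frac1{49}=-\frac{104}{14175}<0.\tag{11}$$

The sum of the cubed pseudo-values thus has only about 64% of the i.i.d. variance in the limit. Terms of a mixture of i.i.d. samples cannot be negatively correlated, and Theorem 2 exploits this.

### 4.2. A Split-Sample Projection Test

Projection tests estimate a direction from part of the sample and apply Student's test to the projections of the rest; see [17]. Consider the following version, with the redescending score $f(t)=t/2-(t/2)^3$ applied coordinatewise. For even $n$, let $\hat b=\sum_{i\le n/2}f(V_i)$, and let $t_n$ be Student's statistic for $\hat b^\top V_i$, $i>n/2$. On centered i.i.d. vectors with nonsingular covariance and $\hat b\ne0$, this statistic is asymptotically standard normal, because the halves are independent.

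Now take the Kendall model without noise, with $d$ fixed and $n\to\infty$. In each coordinate $f(\xi)=g-g^3=:F$, and (10) gives $Kf=F/3$. By Lemma A1, up to $o_P(\sqrt n)$,

$$\hat b=\frac76\sum_{i\le n/2}F_i+\frac16\sum_{i>n/2}F_i,\qquad\sum_{i>n/2}V_i=2\sum_{i>n/2}g_i.$$

Distinct coordinates are uncorrelated, since $F$ and $g$ are odd in each variable. Within a coordinate, the two sums have correlation

$$\rho=\frac{\operatorname{corr}(F,g)}{\sqrt{50}}=\frac{28}{25\sqrt{71}}\approx0.133.$$

The sample covariance of the second half converges to $(4/9)I_q$. The central limit theorem therefore yields

$$t_n\Rightarrow\rho\,\chi_q+\sqrt{1-\rho^2}\,Z,\tag{12}$$

where $\chi_q$ has the chi distribution with $q$ degrees of freedom and $Z$ is an independent standard normal. The two-sided test of nominal level 0.05 has limiting size about 0.79 for $d=30$ and above 0.99 for $d=50$. Both dimensions appear in the simulations of [1].

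### 4.3. A Product of Means

Let $X\sim N(\mu,I_2)$ with $\mu\ne0$, and let $h(x,y)=(x_1y_2+x_2y_1)/2$, so that $\theta=\mu_1\mu_2$. Writing $x-\mu=(s,t)$ and $y-\mu=(s',t')$, we have $\xi=\theta+\mu_2s+\mu_1t$ and $w=st'+s't$.

Assumption 3 holds without noise, with $\eta=\mu_1s-\mu_2t$. In particular, $a(x,y)$ is a centered function of $x$ alone, so $\mathcal A^2=0$. Gaussian integration by parts gives

$$\mathcal D(f)=4\mu_1\mu_2\,\mathbb Ef'(\xi)\,\mathbb Ef''(\xi)+|\mu|^2\{\mathbb Ef''(\xi)\}^2.$$

The limit (9) is therefore always positive. Nevertheless, every valid mean test remains valid exactly when $\mu_1\mu_2=0$.

## 5. Discussion

Our results do not contradict the validity of the maximum-type test in [1], since Gaussian approximation for such statistics can be proved directly [6,7]. They show that Tukey's conjecture cannot replace a proof of that kind. When an arbitrary mean test must be used, U-statistics computed on disjoint blocks are exactly i.i.d. For the split-sample test, the two halves remain independent if the data are split before the jackknife is applied.

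Three limitations remain. Theorem 1 and the bound (7) are proved only with added noise. Theorem 3 concerns independent variables, and the threshold for independence may differ under other copulas. We have also not determined the limiting error when $k$ is of the same order as $k_*$ and $q\to\infty$.

## Appendix A. Proofs of the Main Theorems

### Appendix A.1. Useful Lemmas

Write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mathbb G_nf=n^{-1/2}\sum_i\{f(X_i)-\mathbb Ef(X_i)\}$. We use three standard facts.

**(F1)** Let $A,B$ be random vectors, $A'$ an independent copy of $A$, and $Z$ an independent standard normal vector. Then $\mathrm{TV}(\mathcal L(A+\sigma Z),\mathcal L(B+\sigma Z))\le\mathbb E|A-B|/\sigma$. Moreover [18],
$$1+\chi^2\big(\mathcal L(A+\sigma Z)\,\|\,\mathcal L(\sigma Z)\big)=\mathbb E\exp(\langle A,A'\rangle/\sigma^2).$$

**(F2)** If the functions $g_S(X_S)$, $|S|=r$, are degenerate and $p\ge2$, then $\|\sum_Sg_S\|_p^2\le C_{p,r}\sum_S\|g_S\|_p^2$. This follows by applying Burkholder's inequality $r$ times.

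**(F3)** For a Hilbert–Schmidt operator $A$ with eigenvalues $\lambda_j$, let $\det_2(I+A)=\prod_j(1+\lambda_j)e^{-\lambda_j}$. It vanishes exactly when $I+A$ is not invertible, and it is determined by the traces $\operatorname{tr}A^j$, $j\ge2$. It is Lipschitz in $\|\cdot\|_{HS}$ on bounded sets, uniformly in the dimension. Finally, $\det_2\{(I+A)(I+B)\}=\det_2(I+A)\det_2(I+B)e^{-\operatorname{tr}AB}$. See [19] (Chapter 9).

For $|S|=r$, put $c_{i,S}=r\binom{n-1}{r-1}^{-1}$ if $i\in S$, and $c_{i,S}=-(r-1)\binom{n-1}r^{-1}$ otherwise. Applying (1) to $h$ and to each $h_r$ gives

$$V_i=\sum_{|S|=m}c_{i,S}h(X_S)=\xi_i+\Delta_i,\qquad\Delta_i=\sum_{r=2}^m\binom mr\sum_{|S|=r}c_{i,S}h_r(X_S).\tag{A1}$$

The weight $c_{i,S}$ is $O(n^{1-r})$ for $i\in S$ and $O(n^{-r})$ otherwise. Hence, for sums over $|S|\le m$,

$$\sum_S|c_{i,S}|\le C,\qquad\sum_{S\ni j}|c_{i,S}|\le C/n\quad(j\ne i).\tag{A2}$$

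**Lemma A1.** *Let $h$ and $P$ be fixed, and let $h$ have finite moments of all orders. For every finite $p$,*

$$\Delta_i=\frac1n\sum_{j\ne i}w(X_i,X_j)+O_{L^p}(n^{-1})=O_{L^p}(n^{-1/2}).\tag{A3}$$

*If $f\in\mathcal C$, $\int f\,dQ=0$ and $I\subseteq[n]$, then*

$$\frac1{\sqrt n}\sum_{i\in I}f(V_i)=\frac1{\sqrt n}\sum_{i\in I}f(\xi_i)+\frac{|I|}n\mathbb G_nKf+O_{L^2}(n^{-1/2}).\tag{A4}$$

*Moreover, $n\,\mathbb E[f(V_1)f(V_2)]\to\mathcal D(f)$.*

**Proof.** Equation (A3) follows from (A1) and (F2). Taylor's formula then gives
$$f(V_i)=f(\xi_i)+\frac1n\sum_{j\ne i}\nabla f(\xi_i)\cdot w(X_i,X_j)+O_{L^2}(n^{-1}).$$
The function $\nabla f(\xi(x))\cdot w(x,y)-Kf(y)$ is degenerate, so (F2) gives (A4). For $I=[n]$, the left side of (A4) has second moment $\mathbb Ef(V_1)^2+(n-1)\mathbb E[f(V_1)f(V_2)]$. Since $\mathbb Ef(V_1)^2\to\operatorname{Var}f(\xi_1)$, the last claim follows. ∎

**Lemma A2.** *Let $Y_1,\dots,Y_k$ be i.i.d. in $[-1,1]^q$, with $k\ge2$. Put $T_1=\sum_{i\ne j}\langle Y_i,Y_j\rangle$ and $T_2=\sum_{i\ne j}\langle Y_i,Y_j\rangle^2$. If $q\le\beta\le\lambda$, then*
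$$\mathbb P(T_1\le-\lambda,\ T_2\le\beta^2/2)\le\max(3\beta/\lambda,\ 24q/\beta).$$

**Proof.** Let $\mu=\mathbb EY_1$, $\Sigma=\mathbb EY_1Y_1^\top$ and $s^2=\mathbb ET_2=k(k-1)\|\Sigma\|_{HS}^2$. For a symmetric function $G=G(Y_1,Y_2)$,
$$\operatorname{Var}\sum_{i\ne j}G(Y_i,Y_j)=4k(k-1)(k-2)\operatorname{Var}\mathbb E[G\mid Y_1]+2k(k-1)\operatorname{Var}G.$$

Suppose $s\le\beta$. We have $\mathbb ET_1=k(k-1)|\mu|^2\ge0$ and $\mu^\top\Sigma\mu\le|\mu|^2\|\Sigma\|_{HS}$. Thus $\operatorname{Var}T_1\le4s\,\mathbb ET_1+2s^2$, and Chebyshev's inequality gives
$$\mathbb P(T_1\le-\lambda)\le\frac{4s\,\mathbb ET_1+2s^2}{(\lambda+\mathbb ET_1)^2}\le\frac s\lambda+\frac{2s^2}{\lambda^2}\le\frac{3\beta}\lambda.$$

Suppose $s>\beta$. Since $0\le Y_1^\top\Sigma Y_1\le q\|\Sigma\|_{HS}$ and $|\langle Y_1,Y_2\rangle|\le q$, we have $\operatorname{Var}T_2\le4qs^3+2q^2s^2$. Hence $\mathbb P(T_2\le s^2/2)\le16q/s+8q^2/s^2\le24q/\beta$. ∎

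**Lemma A3.** *Let $\zeta_1,\dots,\zeta_d$ be independent and finitely valued. Let $H_{ab}=H_{ba}$ be functions of $(\zeta_a,\zeta_b)$ with $\mathbb E[H_{ab}\mid\zeta_a]=0$ and $\mathbb E[e^{|H_{ab}|}\mid\zeta_a]\le2$ for all $a\ne b$. There are absolute constants $c,C>0$ such that*
$$\mathbb E\exp\Big(t\sum_{a<b}H_{ab}\Big)\le\exp(Ct^2d^2)\qquad\text{for }0\le td\le c.$$

**Proof.** For a uniformly random subset $I\subseteq[d]$, the sum equals $2\mathbb E_I\sum_{b\notin I}F_b$, where $F_b=\sum_{a\in I}H_{ab}$. By Jensen's inequality we may fix $I$.

Given $\zeta_I$, the $F_b$ are independent and centered, and convexity gives $\mathbb E[e^{|F_b|/d}\mid\zeta_I]\le2$. Let $N_b=\mathbb E[F_b^4\mid\zeta_I]^{1/4}$. If $4td\le1$, the inequality $e^y\le1+y+y^2e^{|y|}/2$ and Cauchy–Schwarz give
$$\mathbb E[e^{2tF_b}\mid\zeta_I]\le\exp(3t^2N_b^2).$$

Given $\zeta_b$, the summands of $F_b$ are independent and centered, so $\mathbb EN_b\le\|F_b\|_4\le C\sqrt d$. By Minkowski's inequality, changing one $\zeta_a$ changes $N_b$ by at most $C$. The bounded differences inequality gives $\mathbb E\exp(c_1N_b^2/d)\le2$ for an absolute $c_1>0$. If $3t^2d^2\le c_1$, two applications of Jensen's inequality yield
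$$\mathbb E\exp\Big(3t^2\sum_{b\notin I}N_b^2\Big)\le\max_b\mathbb E\exp(3t^2dN_b^2)\le2^{3t^2d^2/c_1}.\qquad∎$$

### Appendix A.2. Proof of Theorem 1

*Case $q\le n$.* Let $\mathcal F$ be generated by $X_{k+1},\dots,X_n$. For $i\le k$, set
$$\tilde V_i=\theta+\mathbb E[V_i\mid X_i,\mathcal F]-\mathbb E[V_i\mid\mathcal F].$$
Given $\mathcal F$, these vectors are i.i.d. with mean $\theta$. By (A2), their coordinates are bounded by a constant depending on $m$. The law of $(\tilde V_i+\sigma Z_i)_{i\le k}$ is therefore a $\mathcal P_M(\theta)$-mixture.

The vector $\tilde V_i$ consists of $\xi_i$ and the terms of $\Delta_i$ with $S\cap[k]=\{i\}$. Among the omitted sets of size $r\ge2$, at most $kn^{r-2}$ contain $i$ and at most $n^r$ do not. The terms are orthogonal and $\mathbb E|h_r|^2\le q$, so
$$\mathbb E|V_i-\tilde V_i|^2\le Cq\sum_{r=2}^m\big(kn^{r-2}n^{2-2r}+n^rn^{-2r}\big)\le\frac{Ckq}{n^2}.$$
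Summing over $i\le k$ and applying (F1) gives the bound $Ck\sqrt q/(n\sigma)$.

*Case $q>n$.* We may assume $k\le\sqrt n$. Let $\hat\nu$ be the empirical law of $V_1,\dots,V_n$. By exchangeability, $(V_1,\dots,V_k)$ has the law of $k$ draws without replacement from these points. As in [14], it is within distance $k^2/n$ of $\mathbb E\hat\nu^k$.

The mean of $\hat\nu$ is $U_n$. To correct it, put $\epsilon=n^{-1/2}$ and
$$\nu=(1-\epsilon)\hat\nu+\epsilon\delta_z,\qquad z=\theta-\frac{1-\epsilon}\epsilon(U_n-\theta).$$
Then $\nu$ has mean $\theta$, and $\mathrm{TV}(\nu^k,\hat\nu^k)\le k\epsilon$.

Hoeffding's inequality [20] gives $\mathbb P(|U_n-\theta|_\infty>t)\le2q\exp(-\lfloor n/m\rfloor t^2/2)$. Since $\log q\le n^{1/4}$, we have $|U_n-\theta|_\infty\le Cn^{-3/8}$ outside an event of probability at most $C/\sqrt n$. Then $\epsilon|z-\theta|_\infty^4\le C^4$, so $\nu*N(0,\sigma^2I_q)\in\mathcal P_M(\theta)$. On the exceptional event, replace $\nu$ by $\delta_\theta$. Adding noise does not increase total variation, so the total error is at most $Ck/\sqrt n$. ∎

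### Appendix A.3. Proof of Theorem 2

Constants here may depend on $\sigma$. Gaussian smoothing maps $t^3-3\sigma^2t$ to $t^3$. Multiply the former polynomial by a smooth even cutoff that equals one on a long interval. As the interval grows, the smoothed product converges to $t^3$ in $C^1[-2,2]$. By (11), after rescaling we obtain an odd $f\in\mathcal C$ with $|f|\le1$ and $\mathcal D(f_\sigma)<0$.

Put $Y_{i,ab}=f(W_{i,ab})$, and form $T_1,T_2$ as in Lemma A2. We claim that for $2\le k\le n$ and $n\ge n_0(\sigma)$, with $\lambda=-\mathbb ET_1/2$ and $x=kd/n$,

$$\lambda\asymp\frac{k^2q}n,\qquad\frac{\operatorname{Var}T_1}{\lambda^2}\le C\Big(\frac1{x^2}+\frac1d\Big),\qquad\frac{\mathbb ET_2}{\lambda^2}\le C\Big(\frac1{x^2}+\frac1{k^2}\Big).\tag{A5}$$

The first relation follows from Lemma A1 applied to one coordinate, because $\mathbb E[Y_{1,ab}Y_{2,ab}]=\mathbb E[f_\sigma(V_{1,ab})f_\sigma(V_{2,ab})]$.

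For the second, write $T_1=\sum_{a<b}T_{ab}$ with $T_{ab}=\sum_{i\ne j}Y_{i,ab}Y_{j,ab}$. Compare $Y_{i,ab}$ with the centered i.i.d. variables $f(\xi_{i,ab}+\sigma Z_{i,ab})$. By (A3),
$$\Big\|\sum_{i\le k}Y_{i,ab}\Big\|_4\le C\sqrt k+Ck/\sqrt n\le C\sqrt k.$$
Hence $\mathbb ET_{ab}^2\le Ck^2$.

Next fix $(a,b)$ and omit it from the notation. With $r_i=f_\sigma(V_i)-f_\sigma(\xi_i)$,
$$f_\sigma(V_1)f_\sigma(V_2)=f_\sigma(V_1)f_\sigma(\xi_2)+f_\sigma(\xi_1)f_\sigma(V_2)-f_\sigma(\xi_1)f_\sigma(\xi_2)+r_1r_2.$$
Given all data except $X_{2b}$, the variable $f_\sigma(\xi_2)$ is centered because $f_\sigma$ is odd, while $V_1$ varies by at most $C/n$ by (A2). Thus, given column $a$ of the data, the first term has mean $O(1/n)$. The same holds for the second term, and the third has mean zero. Also $\|r_1r_2\|_2\le C/n$ by (A3). Therefore
$$\|\mathbb E[T_{ab}\mid\text{column }a]\|_2\le Ck^2/n.$$

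Terms $T_{ab}$ with disjoint pairs are independent. Terms sharing one index are conditionally independent given that column. It follows that
$$\operatorname{Var}T_1\le C(k^2q+d^3k^4/n^2),$$
which is the second relation. The case $k=2$ gives $\mathbb E\langle Y_1,Y_2\rangle^2\le C(q+q^2/n^2)$, and the third relation follows.

If $k/k_*\to\infty$, then $x\to\infty$, $d\ge x$, and $q/\lambda\asymp n/k^2\to0$. We can therefore choose $\beta$ with
$$q+(\mathbb ET_2)^{1/2}\ll\beta\ll\lambda.$$
Let $\phi_n$ apply $f$ to every coordinate of its input and reject when $T_1\le-\lambda$ and $T_2\le\beta^2/2$. By Lemma A2, its rejection probability vanishes uniformly over i.i.d. laws. By (A5) and the Chebyshev and Markov inequalities, it rejects the pseudo-values with probability tending to one. ∎

### Appendix A.4. Proof of Theorem 3

For (7), we may assume that $x/\sigma^2$ is below a small constant, so that $k\le n/2$. Let $R_{ia}$ be the rank of $X_{ia}$ in column $a$, and let $\mathcal R=(R_{ia})_{i\le k,\,a\le d}$. For $i\le k$, define
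$$\bar V_i=\mathbb E[V_i\mid\mathcal R],\qquad\varepsilon_i=V_i-\bar V_i,\qquad\mu(r,s)=\mathbb E[V_{i,ab}\mid R_{ia}=r,R_{ib}=s].$$

*Step 1: bounded differences.* Reveal the pairs $(R_{ja},R_{jb})$ one at a time, starting with $j=i$, continuing with the other $j\le k$, and ending with $j>k$. Two values of the next pair can be coupled by one transposition in each column among the unrevealed observations. After the first step, this affects at most three observations, none of which is $i$. By (A2), the later increments of the Doob martingale of $V_{i,ab}$ are bounded by $C/n$. Orthogonality of increments and Azuma's inequality give

$$\mathbb E\{\bar V_{i,ab}-\mu(R_{ia},R_{ib})\}^2\le\frac{Ck}{n^2},\qquad\mathbb E[\exp(n\varepsilon_{i,ab}^2/C_0)\mid\mathcal R]\le2.\tag{A6}$$

Exchanging the adjacent ranks of observations $i$ and $j$ in one column changes $h(X_S)$ only if $S\supseteq\{i,j\}$. Hence $\mu$ is $(C/n)$-Lipschitz in each argument.

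*Step 2: removing $\varepsilon$.* Condition on $\mathcal R$. The orderings $\pi_1,\dots,\pi_d$ of the last $n-k$ observations in the $d$ columns are independent and uniform. The vector $(\varepsilon_{i,ab})_{i\le k}$ depends on $(\pi_a,\pi_b)$ and is invariant under relabeling those observations. Conditioning further on $\pi_a$ alone, or on $\pi_b$ alone, therefore does not change its law.

Let $\varepsilon'$ be formed from independent copies $\pi_a'$, and set
$$\zeta_a=(\pi_a,\pi_a'),\qquad H_{ab}=\frac n{C_0k}\sum_{i\le k}\varepsilon_{i,ab}\varepsilon_{i,ab}'.$$
These variables are conditionally centered as Lemma A3 requires. Its exponential moment condition follows from (A6), the inequality $2|yy'|\le y^2+y'^2$, and convexity. Applying (F1) and Lemma A3 with $t=C_0k/(n\sigma^2)$ gives

$$\chi^2\Big(\mathcal L\big((W_i)_{i\le k}\mid\mathcal R\big)\,\Big\|\,\mathcal L\big((\bar V_i+\sigma Z_i)_{i\le k}\mid\mathcal R\big)\Big)\le Cx^2/\sigma^4.\tag{A7}$$

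Replacing $V_i$ by $\bar V_i$ thus costs at most $Cx/\sigma^2$ in total variation.

*Step 3: making the ranks independent.* Treat each column separately and omit its index. Let $y_i=(R_i-\omega_i)/n$, with independent uniforms $\omega_i$ on $(0,1)$. Let $F_i$ be the distribution function of $y_i$ given $y_1,\dots,y_{i-1}$. By Rosenblatt's transformation [21], the variables $R_i^*=\lceil nF_i(y_i)\rceil$ are i.i.d. uniform on $[n]$.

Let $G_r$ be the uniform distribution function on $((r-1)/n,r/n)$. For $t\in[0,1]$,
$$F_i(t)-t=-\frac1{n-i+1}\sum_{j<i}\{G_{R_j}(t)-t\}.$$
The summands are centered, nonpositively correlated, and have variance at most $1/4$. Thus $\mathbb E\{F_i(t)-t\}^2\le k/n^2$. Since $F_i$ has density at most two, $\mathbb E\{F_i(y_i)-y_i\}^2\le2k/n^2$. Hence $\mathbb E(R_i^*-R_i)^2\le6k$.

The vectors $V_i^*=(\mu(R_{ia}^*,R_{ib}^*))_{a<b}$ are i.i.d., and Step 1 gives
$$\sum_{i\le k}\mathbb E|\bar V_i-V_i^*|^2\le Ck^2q/n^2\le Cx^2.$$
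By (F1) and Step 2, the law of $(W_1,\dots,W_k)$ is within $Cx/\sigma^2$ of $\nu_*^k$, where $\nu_*=\mathcal L(V_1^*+\sigma Z_1)$.

When $k=1$, the vector $\bar V_1$ has the law of $V_1^*$. So (A7) and joint convexity give $\chi^2(\mathcal L(W_1)\|\nu_*)\le Cd^2/(n^2\sigma^4)$. Relative entropy is additive and at most $\chi^2$. Pinsker's inequality now gives $\mathrm{TV}(\mathcal L(W_1)^k,\nu_*^k)\le C\sqrt k\,d/(n\sigma^2)$, which proves (7).

*The lower bound.* Use $T_1$ from Appendix A.3. Reversing one column, together with the signs of the corresponding noise coordinates, shows that the coordinates of $Y_1$ are centered and uncorrelated. Under $\mathcal L(W_1)^k$, the statistic $T_1$ therefore has mean zero and variance at most $2k^2q$.

Suppose a statistic has variances $v_1,v_2$ under two laws, and its two means differ by $\gamma$. Centering it at the midpoint of the means and applying Cauchy–Schwarz gives $\gamma^2\le2\,\mathrm{TV}\cdot(v_1+v_2+\gamma^2/2)$. Take $\gamma=2\lambda$, and use (A5) and $d\ge x$. This gives (8). ∎

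### Appendix A.5. Proof of Theorem 4

We regard jackknifing as a change of variables. The determinant calculation parallels Ramer's formula for Gaussian measures [22]. Likelihood ratios with similar limits occur for mean-field particle systems [23], and the conditioning in Step 4 is in the spirit of [24].

Let $\Psi$ map $X=(\xi_i,\eta_i)_{i\le n}$ to $Y=(V_i,\eta_i)_{i\le n}$. Assumption 3(b) justifies the differentiations under the integral and the integrations by parts below. In particular, a derivative of $h_r$ remains degenerate in its undifferentiated arguments.

*Step 1: the Jacobian and injectivity.* Write the Jacobian of $\Psi$ in the $\xi$-variables as $I+J+B$, where $J$ is block diagonal with blocks $J_i$, and $B$ has zero diagonal blocks. Let $\partial_1w$ be the Jacobian of $w$ in its first $\xi$-argument. By (A1) and (F2), applied conditionally,
$$J_i=\frac1n\sum_{j\ne i}\partial_1w(X_i,X_j)+O_{L^p}(n^{-1})=O_{L^p}(n^{-1/2}),\qquad B_{ij}=\frac{a(X_i,X_j)}n+O_{L^p}(n^{-3/2}).$$
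Thus $\|J\|_{op}=o_P(1)$, while $\|J\|_{HS}$ and $\|B\|_{HS}$ are $O_P(1)$.

Approximate $a$ in $L^2(P^2)$ by $a'(x,y)=\sum_{s,t\le R}G_{st}\varphi_s(x)\varphi_t(y)^\top$, with the $\varphi_s$ orthonormal in $L^2(P;\mathbb R^q)$. Let $E$ be the $nq\times R$ matrix with columns $n^{-1/2}(\varphi_s(X_i))_{i\le n}$. By the law of large numbers, in probability,
$$E^\top E\to I_R,\qquad\|B-EGE^\top\|_{HS}\to\|a-a'\|_2.$$
Let the approximation error tend to zero. By (F3) and Assumption 3(c), $\det_2(I+B)$ converges in probability to $D_0:=\det_2(I+\mathcal A)\ne0$. The same approximation gives a constant $s_0>0$ such that the least singular value of $I+J+B$ exceeds $s_0$ with probability tending to one.

Since $\|JB\|_{HS}=o_P(1)$ and $\operatorname{tr}B=\operatorname{tr}JB=0$, comparison with $(I+J)(I+B)$ through (F3) gives

$$\log|\det(I+J+B)|=\log|D_0|+\operatorname{tr}J-\tfrac12\operatorname{tr}J^2+o_P(1).\tag{A8}$$

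Let $\Omega_n$ be the set on which the singular value bound holds, $\max_i|\Delta_i|\le n^{-1/3}$, and all the local suprema of second derivatives of the $h_r(X_S)$ are at most $n^{1/4}$. The moment conditions give $\mathbb P(\Omega_n)\to1$.

Two points of $\Omega_n$ with the same image have the same $\eta_i$, and their $\xi_i$ differ by at most $2n^{-1/3}$. Along the segment joining them, (A2) shows that the diagonal blocks of the Jacobian change by $O(n^{-1/12})$ and the other blocks by $O(n^{-13/12})$. The change in operator norm is $O(n^{-1/12})$. For large $n$, the average Jacobian along the segment is invertible, so the two points coincide. Hence $\Psi$ is injective on $\Omega_n$.

*Step 2: the likelihood ratio.* Define
$$\Lambda_n=|\det(I+J+B)|\prod_{i=1}^n\frac{p(V_i\mid\eta_i)}{p(\xi_i\mid\eta_i)}.$$
Let $\ell=\nabla_\xi\log p$, and put $\delta F=-\operatorname{div}_\xi F-\ell\cdot F$ for a vector field $F$. Integration by parts gives

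$$\mathbb E[f\,\delta F]=\mathbb E[\nabla f\cdot F],\qquad\mathbb E[\delta F\,\delta F']=\mathbb E[\operatorname{tr}(\partial F\,\partial F')-F^\top(\nabla\ell)F'].\tag{A9}$$

Write $\delta_i$ for $\delta$ acting on $X_i$. By (A8) and Taylor's formula,
$$\log\Lambda_n=\log|D_0|-\sum_i\delta_i\Delta_i-\frac12\sum_i\{\operatorname{tr}J_i^2-\Delta_i^\top\nabla\ell(X_i)\Delta_i\}+o_P(1).$$

Let $\kappa(x,y)=\delta\{w(\cdot,y)\}(x)$. Each $\delta_ih_r(X_S)$ is degenerate in the variables indexed by $S\cup\{i\}$. By (F2), the terms with $i\in S$ and $r\ge3$ contribute variance $O(n^{2-r})$, and those with $i\notin S$ contribute $O(n^{1-r})$. Hence
$$\sum_i\delta_i\Delta_i=\frac1n\sum_{i\ne j}\kappa(X_i,X_j)+o_P(1).$$

Insert the leading terms of $J_i$ and $\Delta_i$ into the quadratic sum. It becomes $n^{-2}\sum_i\sum_{j,l\ne i}b(X_i;X_j,X_l)+o_P(1)$, where $b(x;y,z)$ is degenerate in $y$ and $z$. By (A9),
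$$\mathbb Eb(X_1;y,z)=\mathbb E[\kappa(X_1,y)\kappa(X_1,z)]=:\kappa_2(y,z).$$
Use the law of large numbers for $j=l$, and apply (F2) to $b-\kappa_2$ for $j\ne l$. The quadratic sum is then $\|\kappa\|_2^2+n^{-1}\sum_{j\ne l}\kappa_2(X_j,X_l)+o_P(1)$.

Define $\mathcal Kf(y)=\mathbb E[f(X_1)\kappa(X_1,y)]$ on $L^2(P)$, and let $\mathcal H$ denote both the operator $\mathcal K+\mathcal K^*+\mathcal K\mathcal K^*$ and its degenerate kernel. We have shown that

$$\log\Lambda_n=\log|D_0|-\frac12\|\kappa\|_2^2-\frac1{2n}\sum_{i\ne j}\mathcal H(X_i,X_j)+o_P(1).\tag{A10}$$

For $j\ge2$, integration by parts once in each variable gives, with cyclic indices,
$$\operatorname{tr}\mathcal K^j=\mathbb E\prod_{i=1}^j\kappa(X_i,X_{i+1})=\mathbb E\operatorname{tr}\prod_{i=1}^ja(X_i,X_{i+1})=\operatorname{tr}\mathcal A^j.$$
So $\det_2(I+\mathcal K)=D_0$, and $I+\mathcal K$ is invertible. Therefore $I+\mathcal H=(I+\mathcal K)(I+\mathcal K)^*$ is positive definite, with $\det_2(I+\mathcal H)=D_0^2e^{-\|\kappa\|_2^2}$.

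Let $\lambda_l$ be the eigenvalues of $\mathcal H$. The degenerate U-statistic $n^{-1}\sum_{i\ne j}\mathcal H(X_i,X_j)$ converges in law to $\sum_l\lambda_l(N_l^2-1)$, with i.i.d. standard normal $N_l$ [25] (Section 5.5.2). Consequently $\Lambda_n\Rightarrow\Lambda>0$, where
$$\mathbb E\Lambda=|D_0|\,e^{-\|\kappa\|_2^2/2}\,{\det}_2(I+\mathcal H)^{-1/2}=1.$$

*Step 3: contiguity.* By injectivity, for bounded measurable $\phi$,
$$\mathbb E[\phi(Y)\Lambda_n1_{\Omega_n}]=\int_{\Psi(\Omega_n)}\phi\,dP^n.$$
Taking $\phi=1$ gives $\mathbb E\Lambda_n1_{\Omega_n}\le1$, and Fatou's lemma shows that this expectation tends to one. Thus $\Lambda_n1_{\Omega_n}$ is uniformly integrable and $P^n(\Psi(\Omega_n))\to1$. Together with $\Lambda>0$, the identity shows that $\mathcal L(Y)$ and $P^n$ are mutually contiguous. The same then holds for their $\xi$-marginals.

Put $L_n=1/(\Lambda_n\circ\Psi^{-1})$ on $\Psi(\Omega_n)$, and $L_n=0$ elsewhere. Then $\mathrm{TV}(\mathcal L(Y),L_nP^n)\to0$. Moreover, $\int_{\{L_n>A\}}L_n\,dP^n\le\mathbb P(\Lambda_n<1/A)$, so $L_n$ is uniformly integrable.

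*Step 4: reduction to finitely many averages.* Truncate the spectral expansion of $\mathcal H$ in (A10). This approximates $1/\Lambda_n$ in probability, to any prescribed asymptotic accuracy, by a bounded nonnegative Lipschitz function of finitely many averages $\mathbb G_nf$.

Let $f(\xi,\eta)$ be centered and bounded, with bounded first and second $\xi$-derivatives. The proof of (A4), together with (A9), gives
$$n^{-1/2}\sum_if(Y_i)=\mathbb G_n(f+\mathcal Kf)+o_P(1).$$
Such functions are dense among the centered functions, and $I+\mathcal K$ is invertible. So $L_n(Y)$ has an approximation of the same kind in terms of averages over $Y$. By contiguity, the approximation also holds under $P^n$. By uniform integrability, truncating at a high level upgrades it to $L^1(P^n)$. Thus $L_n$ is approximated arbitrarily well in $L^1(P^n)$ by $F_0(\mathbb G_n\mathbf f)$, where $\mathbf f$ is a finite vector of functions and $F_0\ge0$ is bounded and Lipschitz.

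To pass to the $\xi$-marginal, condition on $\xi_1,\dots,\xi_n$. Let $\bar{\mathbf f}=\mathbb E[\mathbf f\mid\xi]$. By Lindeberg's theorem, the conditional law of $\mathbb G_n(\mathbf f-\bar{\mathbf f})$ converges almost surely to that of a fixed Gaussian vector $N$. Hence
$$\mathbb E[F_0(\mathbb G_n\mathbf f)\mid\xi_1,\dots,\xi_n]=F_1(\mathbb G_n\bar{\mathbf f})+o_{L^1}(1),\qquad F_1(z)=\mathbb EF_0(z+N).$$

Now approximate $\bar{\mathbf f}$ in the span of $e_1,\dots,e_R$. For $y\in(\mathbb R^q)^n$, write $s_R(y)=n^{-1/2}\sum_i(e_1,\dots,e_R)(y_i)$. Let $\gamma_R=N(0,I_R)$, and let $\Gamma_R$ be the leading $R\times R$ block of $\Gamma$. For every $\epsilon>0$, we obtain $R>q$ and a bounded Lipschitz $F\ge0$ with

$$\limsup_n\mathrm{TV}\big(\mathcal L(V_1,\dots,V_n),F(s_R)Q^n\big)\le\epsilon,\qquad\mathrm{TV}\big(N(0,\Gamma_R),F\gamma_R\big)\le\epsilon.\tag{A11}$$

The second inequality follows from the first. Indeed, $s_R(V)\Rightarrow N(0,\Gamma_R)$ by (A4), and total variation is lower semicontinuous under weak convergence.

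By the central limit theorem, $\mathrm{TV}(F(s_R)Q^n,Q^n)\to\mathrm{TV}(F\gamma_R,\gamma_R)$. The upper limit of the left side of (9) is thus at most $2\epsilon+\mathrm{TV}(N(0,\Gamma_R),\gamma_R)$. By lower semicontinuity, its lower limit is at least $\mathrm{TV}(N(0,\Gamma_R),\gamma_R)$ for every $R$. These distances increase to the right side of (9), which proves the convergence.

Contiguity excludes the limit one. Finally, $Kf=\mathcal K(f\circ\xi)$ by (A9), so $\mathcal D$ is continuous on $L^2(Q)$. Its matrix in the basis $(e_j)$ is $\Gamma-I$. The limit therefore vanishes exactly when $\mathcal D\equiv0$. ∎

### Appendix A.6. Proof of Theorem 5

*(i) implies (ii).* Fix $\epsilon>0$, and take $R$ and $F$ from (A11). The matrix $\Gamma_R-I_R$ is positive semidefinite, so we may take $\beta\sim N(0,\Gamma_R-I_R)$. Since $\mathcal D$ vanishes on affine functions, $\beta_1=\dots=\beta_q=0$. Condition $\beta$ to lie in a ball of probability at least $1-\epsilon$, and define
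$$d\nu_\beta=\Big(1+n^{-1/2}\sum_{j=q+1}^R\beta_je_j\Big)dQ.$$
These $e_j$ are bounded and orthogonal to all affine functions. For large $n$, the law $\nu_\beta$ has mean $\theta$ and density between $1/2$ and $3/2$ with respect to $Q$. Hence $\nu_\beta\in\mathcal P_M(\theta)$.

Expanding the logarithm gives, uniformly on the ball,
$$\frac{d\nu_\beta^n}{dQ^n}=\exp(\beta\cdot s_R-|\beta|^2/2)+o_{L^1(Q^n)}(1).$$
Here the density and the exponential are both bounded in $L^2(Q^n)$, because only bounded $e_j$ occur. The mixture $\mathbb E\nu_\beta^n$ is therefore within $o(1)$ of $\tilde F(s_R)Q^n$, where $\tilde F(z)=\mathbb E\exp(\beta\cdot z-|\beta|^2/2)$.

The measure $\tilde F\gamma_R=\gamma_R*\mathcal L(\beta)$ is within $\epsilon$ of $N(0,\Gamma_R)$. By the central limit theorem, uniform integrability and (A11),
$$\mathrm{TV}\big(\tilde F(s_R)Q^n,F(s_R)Q^n\big)\to\mathrm{TV}(\tilde F\gamma_R,F\gamma_R)\le2\epsilon.$$
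The mixture is thus asymptotically within $3\epsilon$ of $\mathcal L(V_1,\dots,V_n)$. Since $\epsilon$ is arbitrary, (ii) follows.

*(ii) implies (iii).* Integrate the size bound over the mixing distribution.

*(iii) implies (i).* Suppose $\mathcal D(f)<0$. By continuity of $\mathcal D$, we may take $f$ bounded, with $\int f\,dQ=0$ and $\int f^2\,dQ=1$. Choose $c$ with $\mathbb P(|N(0,1)|\le c)=\alpha$. Let $\phi_n$ reject when $|n^{-1/2}\sum_if(y_i)|\le c$ and the sample variance of the $f(y_i)$ is at least $1-n^{-1/4}$.

Consider any law $\nu$. If $\operatorname{Var}_\nu f\le1-2n^{-1/4}$, the second condition has probability $O(n^{-1/2})$ by Chebyshev's inequality. Otherwise, the Berry–Esseen theorem and the unimodality of the normal density bound the probability of the first condition by $\alpha+o(1)$. Both bounds are uniform in $\nu$, so the tests have asymptotic level $\alpha$.

On the pseudo-values, the sample variance is $1+O_P(n^{-1/2})$ by (A3). By (A4), $n^{-1/2}\sum_if(V_i)\Rightarrow N(0,1+\mathcal D(f))$. This variance is less than one, so the limiting rejection probability exceeds $\alpha$, and (iii) fails. ∎

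## References

1. Zhang, M.; Jin, L. High-Dimensional U-Statistics Type Hypothesis Testing via Jackknife Pseudo-Values with Multiplier Bootstrap. *Mathematics* **2024**, *12*, 3837.
2. Tukey, J.W. Bias and Confidence in Not Quite Large Samples. *Ann. Math. Stat.* **1958**, *29*, 614.
3. Thorburn, D. Some Asymptotic Properties of Jackknife Statistics. *Biometrika* **1976**, *63*, 305–313.
4. Shi, X. The Approximate Independence of Jackknife Pseudo-Values and the Bootstrap Methods. *J. Wuhan Univ. Hydraul. Electr. Eng.* **1984**, *2*, 83–90.
5. Jing, B.Y.; Yuan, J.; Zhou, W. Jackknife Empirical Likelihood. *J. Am. Stat. Assoc.* **2009**, *104*, 1224–1232.
6. Chen, X. Gaussian and Bootstrap Approximations for High-Dimensional U-Statistics and Their Applications. *Ann. Stat.* **2018**, *46*, 642–678.
7. Chen, X.; Kato, K. Jackknife Multiplier Bootstrap: Finite Sample Approximations to the U-Process Supremum with Applications. *Probab. Theory Relat. Fields* **2020**, *176*, 1097–1163.
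8. Chakraborty, N.; Das, S. Berry–Esseen Bounds and Bootstrap Approximations for the Hilbert-Space Norm of U-Statistics. *arXiv* **2026**, arXiv:2608.25463.
9. Hinkley, D.; Wang, H.L. A Trimmed Jackknife. *J. R. Stat. Soc. Ser. B* **1980**, *42*, 347–356.
10. Gottlieb, A.D. Asymptotic Accuracy of the Jackknife Variance Estimator for Certain Smooth Statistics. *arXiv* **2001**, arXiv:math/0109002.
11. Jacobsen, M.; Martinussen, T. A Note on the Large Sample Properties of Estimators Based on Generalized Linear Models for Correlated Pseudo-Observations. *Scand. J. Stat.* **2016**, *43*, 845–862.
12. Overgaard, M.; Parner, E.T.; Pedersen, J. Asymptotic Theory of Generalized Estimating Equations Based on Jack-Knife Pseudo-Observations. *Ann. Stat.* **2017**, *45*, 1988–2015.
13. Delmas, J.F.; Dhersin, J.S.; Sciauveau, M. Asymptotic for the Cumulative Distribution Function of the Degrees and Homomorphism Densities for Random Graphs Sampled from a Graphon. *Random Struct. Algorithms* **2021**, *58*, 94–149.
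14. Diaconis, P.; Freedman, D. Finite Exchangeable Sequences. *Ann. Probab.* **1980**, *8*, 745–764.
15. Han, Y.; Niles-Weed, J. Approximate Independence of Permutation Mixtures. *arXiv* **2024**, arXiv:2408.09341.
16. Han, F.; Chen, S.; Liu, H. Distribution-Free Tests of Independence in High Dimensions. *Biometrika* **2017**, *104*, 813–828.
17. Liu, W.; Yu, X.; Zhong, W.; Li, R. Projection Test for Mean Vector in High Dimensions. *J. Am. Stat. Assoc.* **2024**, *119*, 744–756.
18. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*; Springer: New York, NY, USA, 2003.
19. Simon, B. *Trace Ideals and Their Applications*, 2nd ed.; American Mathematical Society: Providence, RI, USA, 2005.
20. Hoeffding, W. Probability Inequalities for Sums of Bounded Random Variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
21. Rosenblatt, M. Remarks on a Multivariate Transformation. *Ann. Math. Stat.* **1952**, *23*, 470–472.
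22. Ramer, R. On Nonlinear Transformations of Gaussian Measures. *J. Funct. Anal.* **1974**, *15*, 166–187.
23. Shiga, T.; Tanaka, H. Central Limit Theorem for a System of Markovian Particles with Mean Field Interactions. *Z. Wahrsch. Verw. Gebiete* **1985**, *69*, 439–459.
24. Le Cam, L.; Yang, G.L. On the Preservation of Local Asymptotic Normality under Information Loss. *Ann. Stat.* **1988**, *16*, 483–520.
25. Serfling, R.J. *Approximation Theorems of Mathematical Statistics*; Wiley: New York, NY, USA, 1980.
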